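# Sample Size Thresholds for Causal Mediation Analysis with Correlated Treatments and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions among treatments can identify direct and indirect effects when the mediator and the outcome share a latent confounder. We determine how many observations are needed to estimate these effects uniformly consistently. We consider a fixed number $J$ of treatments with $K\to\infty$ levels each, interactions of order at most $D$ in the mediator model, and interactions of order at most $r<D$ in the outcome model. The mediator effect and the conditional second moments are bounded, errors may be heteroscedastic, the excluded interactions have strength bounded below, and the treatment law is within a constant factor of uniform.

For independent treatments, $n/K^{D/2}\to\infty$ is necessary and sufficient. Under unknown correlation, the mediator effect and the natural direct effect also require $n\ge K^{r-o(1)}$, and the natural indirect effect requires $n\ge K^{D-o(1)}$. These conditions are sufficient as well. For $J\ge 2r$, we also find the three critical exponents when the common cause of the treatments takes at most $K^b$ values.

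## 1 Introduction

Mediation analysis divides the effect of a treatment into a part that passes through an intermediate variable and a part that does not (Robins and Greenland, 1992; Pearl, 2001). The usual identification results exclude latent confounding of the mediator and the outcome (Imai, Keele and Yamamoto, 2010). One way to allow such confounding is to use interactions between the treatment and baseline covariates as instruments for the mediator (Ten Have et al., 2007; Small, 2012).

Li, Liu, Geng and Murray (2020) obtained instruments from several treatments, which may be correlated through an unobserved common cause $C$. Their mediator model lies in a space of dimension $L$, and their direct effects lie in a subspace of dimension $L_1<L$. Their estimator inverts an $L\times L$ sample matrix, so it needs $n\ge L$. This is demanding for factorial data such as their customer survey, which has 13 factors with 10 levels each. Correlation among the treatments plays no role in their identification argument.

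Several lines of work bear on whether fewer observations can suffice. In linear models with many instruments, consistency requires the total instrument strength to dominate the square root of the number of instruments, and this can be attained (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Mikusheva and Sun (2024) also allow many controls, which they remove by projection. An unknown assignment law is known to make average effects hard to estimate (Robins and Ritov, 1997). For one covariate with $p$ categories, Zeng et al. (2024) showed that the average treatment effect needs nearly $p$ observations, whereas a constant effect needs only $n\gg\sqrt p$. Kong and Valiant (2018) found a threshold of $p^{1-o(1)}$ for the residual variance in linear regression, with a lower bound that ranges over Gaussian designs of unknown covariance. Aronow and Lopatto (2026) used moment matching to bound variance estimation under rough continuous designs.

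These results do not settle the present problem. The mediator effect is constant, the regressors are fixed indicators of overlapping margins, and only the cell probabilities of the design are unknown.

In this article, we find the thresholds under Condition A below. With $L\asymp K^D$ and $L_1\asymp K^r$, the critical exponents $a$ in $n=K^a$ are as follows.

| Treatments | Mediator effect | Direct effect | Indirect effect |
|---|---|---|---|
| Independent | $D/2$ | $D/2$ | $D/2$ |
| $C$ has at most $K^b$ values ($b>0$, $J\ge2r$) | $\max\{\frac D2,\min(r,b+1)\}$ | $\max\{\frac D2,\min(r,b+2)\}$ | $\max\{\frac D2,\min(D,b+2)\}$ |
| $C$ unrestricted | $\max\{\frac D2,r\}$ | $\max\{\frac D2,r\}$ | $D$ |

Thus the requirement $n\ge L$ can be reduced to $n\gg\sqrt L$ for independent treatments. Under unrestricted correlation, its exponent cannot be reduced at all for the indirect effect.

The main new step is Theorem 1. With polynomially fewer than $L_1$ observations, a treatment law arbitrarily close to uniform can conceal a fixed mediator effect, even from an analyst who knows the entire mediator regression. The other lower bounds and the estimators adapt the earlier ideas cited above.

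## 2 Preliminaries

### 2.1 Observed random variables

We observe $n$ independent copies of $(Z,M,Y)$, where $Z\in[K]^J$ is the vector of treatments, $M$ is the mediator and $Y$ is the outcome. Write $q(z)=K^J\Pr(Z=z)$. For functions on $[K]^J$, let
$$\langle f,g\rangle=K^{-J}\sum_z f(z)g(z),\qquad \|f\|^2=\langle f,f\rangle .$$

Let $\mathcal G_d$ be the span of the functions that depend on at most $d$ treatments. Its dimension is of order $K^d$. If $A_j$ averages over coordinate $j$, the orthogonal projection onto $\mathcal G_d$ is
$$\Pi_d=\sum_{|I|\le d}\ \prod_{j\in I}(1-A_j)\prod_{j\notin I}A_j .$$
In particular, $\Pi_d$ is bounded in the supremum norm uniformly in $K$.

Let $\chi_z$ be $K^J$ times the indicator of $z$, so that $\langle\chi_z,f\rangle=f(z)$. By symmetry, $\|\Pi_d\chi_z\|^2=\dim\mathcal G_d$ for every $z$.

### 2.2 Structural equations and assumptions

We use the model of Li et al. (2020):
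$$M=g_M(Z)+U+\epsilon,\qquad Y=g_Y(Z)+\beta M+h(U)+\eta. \tag{1}$$
The latent confounder $U$ is independent of $Z$, and
$$EU=Eh(U)=0,\qquad E(\epsilon\mid Z,U)=0,\qquad E(\eta\mid Z,M,U)=0 .$$
The error laws may depend on $Z$. The treatments are mutually independent given an unobserved variable $C$. Writing $\mu_V=E(V\mid Z)$, we have $\mu_M=g_M$ and $\mu_Y=g_Y+\beta g_M$.

### 2.3 Definitions of direct and indirect effects

We compare levels 2 and 1 of the first treatment. Put
$$\theta(g)=E\{g(2,Z_{-1})-g(1,Z_{-1})\}.$$
As in Li et al. (2020), the natural direct and indirect effects are
$$NDE=\theta(g_Y),\qquad NIE=\beta\,\theta(g_M).$$
We call $\beta$ the mediator effect.

## 3 Methods

We first specify the model classes and prove the lower bounds. We then construct estimators and collect the thresholds.

### 3.1 Model classes

Fix integers $1\le r<D\le J$ and known constants $\kappa>1$, $0<\tau\le1/2$ and $B\ge3$. Limits are taken as $K\to\infty$, with $n=n(K)$.

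**Condition A.**

1. $g_Y\in\mathcal G_r$, $g_M\in\mathcal G_D$ and $\|g_M-\Pi_rg_M\|\ge\tau$.
2. $\kappa^{-1}\le q\le\kappa$.
3. $|\beta|\le B$, $E(M^2\mid Z)\le B^2$ and $E(Y^2\mid Z)\le B^2$.

The first part is the subspace condition of Li et al., together with the requirement that the excluded interactions are actually present. The constant $\kappa$ may be arbitrarily close to one.

Let $\mathcal P_R$ consist of the models (1) that satisfy Condition A and in which $C$ takes at most $R$ values. In this class, the law of $Z$ is a mixture of at most $R$ product laws. Thus $\mathcal P_1$ has independent treatments with unknown marginals, and $\mathcal P_\infty$ allows every law satisfying part 2.

A parameter is *estimable* over a class if some estimator has error tending to zero in probability, uniformly over that class.

The lower bounds use the following functions. Let $\sigma(t)=1$ for $t\le K/2$ and $\sigma(t)=-1$ otherwise, and put
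$$s(z)=\prod_{i=1}^{r+1}\sigma(z_i),\qquad u(z)=\mathbf 1\{z_1=2\}.$$
Then $\|s-\Pi_rs\|\to1$ and $\theta(u)=1$. For $K\ge4$, we also have $\theta(s)=0$.

### 3.2 A lower bound for the mediator effect

Below the threshold, the sample breaks into small groups linked by shared margins. We will choose two treatment laws so that every such group has exactly the same distribution under $\beta=0$ and under $\beta=\delta$.

A *pattern* is a finite hypergraph with vertices of $r+1$ colours and no isolated vertices. Each edge contains one vertex of each colour and carries a label from a fixed finite set $\mathcal A$. Repeated edges are allowed. Isomorphisms preserve colours and labels.

For a *kernel* $w:\mathcal A\times[T]^{r+1}\to\mathbb R$, define
$$t_H(w)=E\prod_{e\in H}w(\operatorname{label}(e);\xi_e).$$
Here the vertices receive independent uniform states in $[T]$, and $\xi_e$ lists the states on $e$ in colour order.

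The next lemma is a version for patterns of a theorem of Erdős, Lovász and Spencer (1979) on graph densities. Its proof follows their disjoint-union idea.

**Lemma 1.** *Let $\mathcal H$ be a finite family of nonisomorphic connected patterns. There is $T$ such that $w\mapsto(t_H(w))_{H\in\mathcal H}$ has surjective differential on a dense set of kernels.*

*Proof.* Write $\hom_H(w)$ for the sum, in place of the average, over all assignments of states. First use $T_0$ states, where $T_0$ is at least the number of vertices of every pattern in $\mathcal H$.

The polynomials $\hom_H$ are linearly independent. Suppose there is a nontrivial relation, and choose a participating $H$ with the most vertices. Assigning distinct states to its vertices gives a monomial that records its multiset of labelled edges. If this monomial occurs in $\hom_{H'}$ for a participating $H'$, there is a colour-preserving map from the vertices of $H'$ onto those of $H$ that carries one edge multiset to the other. By maximality, the map is bijective, so $H'=H$. The monomial therefore cannot cancel, a contradiction.

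Hence there are kernels $w^{(1)},\dots,w^{(k)}$, with $k=|\mathcal H|$, for which the matrix $(\hom_H(w^{(i)}))$ is invertible. Take $T=kT_0$ and divide the states into $k$ blocks of size $T_0$. Let $w$ equal $\lambda_iw^{(i)}$ when all its states lie in block $i$, and zero otherwise. If $H$ has $e(H)$ edges, connectedness gives
$$\hom_H(w)=\sum_i\lambda_i^{e(H)}\hom_H(w^{(i)}).$$
The Jacobian in $\lambda$ is invertible at $\lambda=(1,\dots,1)$. So some $k\times k$ minor of the Jacobian in $w$ is a nonzero polynomial, and it is nonzero on a dense set. ∎

Fix $0<a<r$. We assign to each $z$ a *cell* with $r+1$ *faces*, in one of two ways.

* **Layout I.** The cell is $(z_1,\dots,z_{r+1})$. Its $i$th face is obtained by deleting coordinate $i$.
* **Layout II.** Suppose $r\ge2$ and $J\ge2r$, and fix $b'$ with $\max(0,a-1)<b'<r-1$. Split the levels of each of $Z_{r+2},\dots,Z_{2r}$ into $\lfloor K^{b'/(r-1)}\rfloor$ intervals of nearly equal size. Products of these intervals form strata, whose number is of order $K^{b'}$. If $z$ lies in stratum $\gamma$, its cell is $(\gamma,z_1,\dots,z_{r+1})$ and its $i$th face is $(\gamma,z_i)$.

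Faces with different indices $i$ are regarded as distinct. In both layouts, a face depends on only $r$ treatments, and a cell is determined by its faces.

Two cells are adjacent if they share a face. A set of cells is *free* if no nonzero function supported on it sums to zero over every face. A multiset of cells is *$m$-simple* if it is connected, has at most $m$ members, and its distinct cells form a free set.

**Lemma 2.** *In either layout, there is a fixed $m$ with the following property. If $O(K^a)$ points are drawn independently and uniformly from $[K]^J$, then with probability tending to one every connected component of their multiset of cells is $m$-simple.*

*Proof.* Put $c=r$ in Layout I and $c=b'+1$ in Layout II, so that $a<c$. A uniform point shares a face with a given point with probability $O(K^{-c})$. Summing over spanning trees, the expected number of connected groups of $m+1$ points is $O(K^{a(m+1)-cm})$. This tends to zero when $m(c-a)>a$.

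It remains to exclude the support of a nonzero function with zero face sums. Let such a support have $F\le m$ cells.

*Layout I.* A nonzero $d$-dimensional array with zero sums along all coordinate lines has at least $2^d$ nonzero entries. This follows by induction, since the array has at least two nonzero parallel slices. Applying this to slices, each treatment level used by the support occurs in at least $2^r$ of its cells. The support therefore uses at most $(r+1)F/2^r\le F$ levels in total, and there are $O(K^F)$ such supports. Each is contained in the sample with probability $O(K^{F(a-r-1)})$. The union bound is $O(K^{F(a-r)})=o(1)$.

*Layout II.* We may restrict the function to one stratum. Every level of the first $r+1$ treatments that it uses occurs in at least two cells. Hence $F\ge2$, and there are $O(K^{b'+(r+1)F/2})$ such supports. Each is contained in the sample with probability $O(K^{F(a-b'-r-1)})$. The exponent in the union bound is
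$$b'+F(a-b'-1)-F(r-1)/2<b'-(r-1)<0 .\qquad ∎$$

Give each face $f$ a variable $\alpha_f$, uniform on $m+1$ distinct points of $[0,1/(r+1)]$, and a state $\xi_f$, uniform on $[T]$. All these variables are independent. For a cell $e$, define
$$x(e)=\sum_{f\text{ a face of }e}\alpha_f,\qquad W(e)=w\big((s(e),x(e));\xi_e\big).$$
As a function of $z$, $x$ belongs to $\mathcal G_r$ and takes values in $[0,1]$.

For a multiset $S$ of cells, put $W_S=\prod_{e\in S}W(e)$, counting multiplicities. Let $x_S$ and $s_S$ be the vectors of values of $x$ and $s$ on its distinct cells.

**Lemma 3.** *For either layout and each $m$, there are $T$, $\delta\in(0,1/2)$ and kernels $w_0,w_1$ with values in $(1/\kappa,1)$, none depending on $K$, such that*
$$E_{w_0}\{W_S\,\varphi(x_S)\}=E_{w_1}\{W_S\,\varphi(x_S+\delta s_S)\} \tag{2}$$
*for every $m$-simple $S$ and every polynomial $\varphi$ of degree at most $m$.*

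*Proof.* Regard faces as vertices and members of $S$ as edges, labelled by $(s,x)$. This gives a pattern $H(S,x_S)$, and
$$E_w(W_S\mid\alpha)=t_{H(S,x_S)}(w).$$
Only finitely many isomorphism classes arise, even as $K$ varies. Call this family $\mathcal H$. By Lemma 1, choose $w_1$ with values in $(1/\kappa,1)$ at which the differential of $(t_H)_{H\in\mathcal H}$ is surjective.

Since the distinct cells of $S$ form a free set, the linear map $\alpha\mapsto x_S$, defined for real $\alpha$, is onto. A nonzero polynomial of degree at most $m$ in $x_S$ is therefore a nonzero polynomial of degree at most $m$ in $\alpha$. It cannot vanish on a grid with $m+1$ points per coordinate. Thus $E\{\varphi(x_S)\varphi'(x_S)\}$ is an inner product on these polynomials.

Consequently, there is a unique polynomial $\Psi_{S,\delta}$ of degree at most $m$ such that
$$E\{\Psi_{S,\delta}(x_S)\varphi(x_S)\}
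=E\big[t_{H(S,x_S)}(w_1)\{\varphi(x_S+\delta s_S)-\varphi(x_S)\}\big] \tag{3}$$
for all such $\varphi$. It tends to zero as $\delta\to0$.

Equation (3) involves only the incidences, multiplicities and signs of $S$. By uniqueness, the number $\Psi_{S,\delta}(x_S)$ depends only on the isomorphism class $H$ of $H(S,x_S)$. Denote it by $\Psi_\delta(H)$.

A map with surjective differential at $w_1$ sends every neighbourhood of $w_1$ onto a neighbourhood of its image. For small $\delta>0$, there is therefore a kernel $w_0$ with values in $(1/\kappa,1)$ such that
$$t_H(w_0)=t_H(w_1)+\Psi_\delta(H)\qquad(H\in\mathcal H).$$
Together with (3), this gives (2). ∎

**Theorem 1.** *Let $0<a<r$ and $n\le K^a$. There is $\delta>0$, not depending on $K$, and for all large $K$ there are two priors on $\mathcal P_\infty$ with the following properties.*

1. *Under both priors, $g_M$ is the known function $u+s$.*
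2. *$\beta=NIE=0$ under the first prior, and $\beta=NIE=\delta$ under the second.*
3. *The total variation distance between the two laws of the sample tends to zero.*

*If also $r\ge2$, $J\ge2r$, $b>0$ and $a<b+1$, both priors can be supported on $\mathcal P_{\lfloor K^b\rfloor}$.*

*Proof.* We may take $n=\lfloor K^a\rfloor$. Use Layout I for the first assertion, and Layout II with $b'<b$ for the second. Take $m$ from Lemma 2 and apply Lemma 3.

**The models.** Let $(\beta,w)$ be $(0,w_0)$ or $(\delta,w_1)$. Draw the face variables, and set
$$\Pr(Z=z)\propto W(z),\qquad g_M=u+s,\qquad g_Y=x-\beta u,\qquad h(U)=-2\beta U .$$
Put $y=x+\beta s$. Given $Z$, draw the following variables independently:

* $U$ and $\epsilon$ from $N(0,1/2)$;
* $\eta_0$ from $N(0,1-\beta^2)$;
* $Y'\in\{-2,2\}$ with mean $y(Z)$.

Set $\eta=Y'-y(Z)+\eta_0$. The assumptions of (1) hold, and
$$M=g_M(Z)+(U+\epsilon),\qquad Y=Y'+\{\beta(\epsilon-U)+\eta_0\}.$$
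The terms $U+\epsilon$ and $\beta(\epsilon-U)+\eta_0$ are independent standard normal variables for both values of $\beta$. Hence the law of $(M,Y)$ given $Z=z$ is an affine function of $y(z)$, and this function is the same under both priors.

Condition A holds for large $K$. Also $\theta(g_M)=1$, so $NIE=\beta$.

In Layout II, fix a stratum and sort the levels of each of the first $r+1$ treatments by the corresponding values of $(\sigma,\alpha,\xi)$. There are boundedly many such classes, and $W$ is constant on each product of classes. The law of $Z$ is thus a mixture of $O(K^{b'})$ product laws, which is fewer than $\lfloor K^b\rfloor$ for large $K$.

**A more informative experiment.** Draw $\lceil2\kappa n\rceil$ uniform proposals from $[K]^J$. Accept a proposal $z$ with probability $W(z)$, and generate $(M,Y)$ for each accepted proposal. Reveal all proposals, all acceptance decisions and the generated outcomes.

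With probability tending to one, at least $n$ proposals are accepted, and the first $n$ of them form a sample from the model. It suffices to compare the two laws of this larger record.

The proposals have the same law under both priors and are independent of the face variables. Condition on proposals for which the conclusion of Lemma 2 holds. Given the face variables, a rejected proposal contributes $1-W$ to the likelihood, and an accepted proposal contributes $W$ times an affine function of $y$.

On expansion, the likelihood is a linear combination of terms
$$W_S\prod_{e\in S'}y(e),\qquad S'\subseteq S,$$
where $S$ is a submultiset of the proposed cells. The coefficients do not depend on the prior or on the face variables.

Different components of $S$ have disjoint faces, so the prior expectation of each term factors over them. Every component is $m$-simple, and (2) shows that its factor is the same under both priors. The two conditional laws of the record are therefore identical. By Lemma 2, the remaining proposals have probability tending to zero. ∎

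For comparison, if $Z$ is known to be uniform and $g_M$ is known, the single instrument $g_M-\Pi_rg_M$ estimates $\beta$ at rate $n^{-1/2}$, whatever the value of $K$.

### 3.3 Two further lower bounds

The first bound is a discrete counterpart of the many-instrument bound of Mikusheva and Sun (2022). Its proof exchanges two sources of variation, as in the nonidentifiability examples of Hoyer et al. (2008).

**Proposition 1.** *If $n=O(K^{D/2})$ along a subsequence, none of $\beta$, $NDE$ and $NIE$ is estimable over $\mathcal P_1$.*

*Proof.* Let $Z$ be uniform. Put $g_M=u+\zeta$, where $\zeta$ consists of independent random signs indexed by the first $D$ treatments. Then $E\|\Pi_r\zeta\|^2=O(K^{r-D})$, and $\theta(\zeta)\to0$ in probability.

Take independent $U,\epsilon,\eta$, with $\epsilon$ and $\eta$ standard normal, and $U$ distributed as a standard normal variable plus an independent sign. Compare
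$$(\beta,g_Y,h(U))=(0,0,U)\qquad\text{and}\qquad(\beta,g_Y,h(U))=(1,-u,-U).$$
Condition A holds with prior probability tending to one. The targets $(\beta,NDE,NIE)$ tend to $(0,0,0)$ and $(1,-1,1)$, respectively.

The pair $(M-u(Z),Y)$ equals $(\zeta+\epsilon+U,\ U+\eta)$ in the first case and $(\zeta+\epsilon+U,\ \zeta+\epsilon+\eta)$ in the second. If no two individuals agree on the first $D$ treatments, exchanging $\zeta+\epsilon$ and $U$ shows that the two sample laws coincide. That event has probability at least $\exp(-n^2/K^D)$ for large $K$ in the subsequence, which is bounded away from zero. No consistent test exists. ∎

The second bound adapts the argument of Robins and Ritov (1997) and the moment matching of Zeng et al. (2024). We confine the construction to one treatment level, which keeps the number of values of $C$ small.

**Proposition 2.** *Let $d=r\ge2$ for $NDE$, and let $d=D$ for $NIE$. Let $0<b\le\infty$. If $n\le K^a$ along a subsequence, with $0<a<\min(d,b+2)$, the corresponding effect is not estimable over $\mathcal P_{\lfloor K^b\rfloor}$. For $b=\infty$, this class is $\mathcal P_\infty$.*

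*Proof.* We may take $n=\lfloor K^a\rfloor$. Choose $0\le b'\le d-2$ with $b'<b$ and $a<b'+2$. As in Layout II, divide the values of $(Z_3,\dots,Z_d)$ into product strata $\gamma$, whose number is of order $K^{b'}$. Use a single stratum if $d=2$.

For $v=(\gamma,z_2)$, let group $v$ consist of the points with this value of $v$ and with $z_1=2$. Each group has uniform probability $O(K^{-b'-2})$. For a large fixed $m$, with probability tending to one, no group receives more than $m$ of $\lceil2\kappa n\rceil$ uniform proposals.

Let $W$ be uniform on $[1/\kappa,1]$. Project the constant function $1$ off the span of $W,\dots,W^m$, and rescale the residual. This gives a function $\phi$ with
$$|\phi|\le1,\qquad E\phi(W)>0,\qquad E\{W^j\phi(W)\}=0\quad(1\le j\le m).$$

Independently for each group, draw a copy $W_v$ of $W$ and a sign $\zeta_v$ with $E(\zeta_v\mid W_v)=\pm\phi(W_v)$. The choice of $\pm$ distinguishes the two priors. Let $\Pr(Z=z)$ be proportional to $W_v$ on group $v$, and to $1$ when $z_1\ne2$. This law is a mixture of one product law per stratum and one further product law, so it has at most $\lfloor K^b\rfloor$ components for large $K$.

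Put $f(z)=u(z)\zeta_v\in\mathcal G_d$. Take $U=h(U)=0$ and independent standard normal errors. Set
$$(\beta,g_M,g_Y)=(0,s,f)\ \text{ for }NDE,\qquad(\beta,g_M,g_Y)=(1,s+f,0)\ \text{ for }NIE .$$
Condition A holds for large $K$, because $\|f\|=K^{-1/2}$. In both cases the target is $\theta(f)\in[-1,1]$. The law of $Z_{-1}$ is uniform up to a factor $1+O(1/K)$, so the prior means of the target tend to $\pm E\phi(W)$.

Use the proposal experiment from Theorem 1. The likelihood of a group with no accepted proposal does not involve $\zeta_v$. For a group with $j\ge1$ accepted and $j'$ rejected proposals, it is $W_v^j(1-W_v)^{j'}$ times an affine function of $\zeta_v$. If $j+j'\le m$, the term containing $\zeta_v$ has expectation zero.

The total variation distance between the sample laws therefore tends to zero. A uniformly consistent estimator, clipped to $[-1,1]$, would have different limiting means under these two laws, which is impossible. ∎

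### 3.4 Estimation

We divide the sample into independent batches of equal size, up to rounding, and write $\operatorname{avg}$ for a batch average. All error bounds in this subsection are uniform over the model class.

For a random function $X$, let $v(X)=\sup_{\|f\|=1}\operatorname{Var}\langle f,X\rangle$. Let $L=\dim\mathcal G_D$. If $X$ and $X'$ are independent and lie in $\mathcal G_D$, expansion around their means gives
$$\operatorname{Var}\langle X,X'\rangle\le v(X)\|EX'\|^2+v(X')\|EX\|^2+L\,v(X)v(X'). \tag{4}$$

Both estimators of $\beta$ have the split-sample form
$$\hat\beta=\frac{\langle X_M',X_Y\rangle}{\langle X_M',X_M\rangle}, \tag{5}$$
where $X_M'$ is a copy of $X_M$ computed from separate batches. The first uses an estimate of the treatment law.

**Proposition 3.** *Suppose $n/K^{D/2}\to\infty$. Then $\beta$, $NDE$ and $NIE$ are estimable over $\mathcal P_1$. If also $n=\lfloor K^a\rfloor$ and $0<b<\infty$, then over $\mathcal P_{\lfloor K^b\rfloor}$ the parameter $\beta$ is estimable when $a>b+1$, and all three are estimable when $a>b+2$.*

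*Proof.* Suppose a separate batch gives $\tilde q$, with values in $[1/\kappa,\kappa]$, such that $\|\tilde q-q\|\to0$ in probability. For $V=M,Y$, put
$$X_V=(\Pi_D-\Pi_r)\operatorname{avg}\{V\chi_Z/\tilde q(Z)\}.$$
Given $\tilde q$, we have $v(X_V)=O(1/n)$. The conditional means of $X_M$ and $X_Y$ differ by $o_p(1)$ in norm from $g_M-\Pi_rg_M$ and $\beta(g_M-\Pi_rg_M)$. By (4), the estimator (5) is consistent.

Suppose also that $\tilde q$ is consistent in mean square on each of the slices $z_1=1$ and $z_1=2$. Let $\tilde q_{-1}$ be its average over $z_1$. The statistic
$$\operatorname{avg}\Big[K\big(\mathbf 1\{Z_1=2\}-\mathbf 1\{Z_1=1\}\big)\,V\,\frac{\tilde q_{-1}(Z_{-1})}{\tilde q(Z)}\Big]$$
has conditional mean $\theta(\mu_V)+o_p(1)$ and conditional variance $O(K/n)=o(1)$. This gives consistent estimators of $NIE=\beta\theta(\mu_M)$ and $NDE=\theta(\mu_Y)-NIE$.

It remains to construct $\tilde q$. After clipping to $[1/\kappa,\kappa]$, consistency in $L^1$ is enough. For $\mathcal P_1$, use the product of the empirical marginals. Each marginal has expected $L^1$ error $O(\sqrt{K/n})$, and $\Pr(Z_1=t)$ is estimated with vanishing relative error for $t=1,2$. This gives both the global and the slice requirements.

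For $R=\lfloor K^b\rfloor$, rounding the mixing weights and the marginals gives an $L^1$ net of radius $O(1/K)$ for the mixtures of $R$ product laws. Its size $N$ satisfies $\log N=O(RK\log K)$. Among $N$ candidate laws, the minimum-distance estimator has expected $L^1$ error at most three times the best candidate's error plus $O(\sqrt{\log N/n})$ (Yatracos, 1985; Devroye and Lugosi, 2001). This gives global consistency when $a>b+1$.

The conditional law on each of the two slices is also a mixture of at most $R$ product laws, and each slice receives order $n/K$ observations. Estimating these laws separately, and multiplying by the empirical slice probabilities, gives slice consistency when $a>b+2$. ∎

The second estimator avoids estimating $q$. It takes a few gradient steps on fresh batches, which yields an unbiased estimate of a polynomial approximation to the least squares fit. This principle underlies the estimators of Robins et al. (2008) and Kong and Valiant (2018). Below, $n\ge K^{d-o(1)}$ means $\liminf\log n/\log K\ge d$.

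**Proposition 4.** *If $n/K^{D/2}\to\infty$ and $n\ge K^{r-o(1)}$, then $\beta$ and $NDE$ are estimable over $\mathcal P_\infty$. If $n\ge K^{D-o(1)}$, so is $NIE$.*

*Proof.* Fix $m$ and $d\in\{r,D\}$, and put $p=\dim\mathcal G_d$. Let $V$ have bounded conditional second moment. Starting from $\hat g_0=0$, use batch $l$ to compute
$$\Delta_l=\operatorname{avg}\big[\{V-\hat g_{l-1}(Z)\}\chi_Z\big],\qquad
\hat g_l=\hat g_{l-1}+\kappa^{-1}\Pi_d\Delta_l .$$

**Means.** Write $g_l=E\hat g_l$. Let $g^*$ be the least squares projection of $\mu_V$ onto $\mathcal G_d$ under the law of $Z$. Then $e_l=g^*-g_l$ satisfies
$$e_l=e_{l-1}-\kappa^{-1}\Pi_d(qe_{l-1}). \tag{6}$$
On $\mathcal G_d$, this map is self-adjoint with spectrum in $[0,\rho]$, where $\rho=1-\kappa^{-2}$. Hence $\|e_l\|=O(\rho^l)$. Since $\Pi_d$ is bounded in the supremum norm, $g_l$ is uniformly bounded for each fixed $l$.

**Variances.** We have $\operatorname{Var}\hat g_l(z)\le p\,v(\hat g_l)$, because $\|\Pi_d\chi_z\|^2=p$. Conditioning on the earlier batches gives
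$$v(\Delta_l)\le\kappa^2v(\hat g_{l-1})+\frac{c_m}{n}\{1+p\,v(\hat g_{l-1})\},$$
where $c_m$ denotes a constant that may depend on $m$. By induction, for $l\le m+1$,
$$v(\Delta_l),\ v(\hat g_l)\ \le\ v_n:=c_m(1+p/n)^m/n .$$

Suppose $n/K^{D/2}\to\infty$ and $n\ge K^{d-o(1)}$. Then
$$K^{D/2}v_n\to0\quad\text{for every fixed }m. \tag{7}$$
Indeed, $p/n\to0$ if $d\le D/2$, and $v_n\le K^{-d+o(1)}$ if $d>D/2$.

**The mediator effect.** Take $d=r$ and $X_V=\Pi_D\Delta_{m+1}$. Let $f$ be the residual $\mu_M-g^*$ for $V=M$. Then $f\in\mathcal G_D$ and $\|f\|\ge\tau$, and the corresponding residual for $Y$ is $\beta f$.

Up to errors of norm $O(\rho^m)$, the means of $X_M$ and $X_Y$ are $\Pi_D(qf)$ and $\beta\Pi_D(qf)$. Moreover,
$$\|\Pi_D(qf)\|\ge\langle qf,f\rangle/\|f\|\ge\tau/\kappa .$$
For each large fixed $m$, (4) and (7) give $\hat\beta=\beta+O(\rho^m)+o_p(1)$. Letting $m$ grow sufficiently slowly gives consistency.

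**The contrasts.** On a fresh batch, compute
$$\hat\theta_d(V)=\operatorname{avg}\{\hat g_m(2,Z_{-1})-\hat g_m(1,Z_{-1})\}.$$
The functional $\theta$ has squared norm $O(K)$. Thus $\hat\theta_d(V)$ has mean $\theta(g_m)$ and variance at most $c_m\{Kv_n+(1+pv_n)/n\}$. This tends to zero by (7), applied with $m$ and $m+1$.

Suppose $\mu_V\in\mathcal G_d$, so that the bias is $-\theta(e_m)$. Let $\Pi'$ project, separately on each slice $z_1=t$, onto the functions of $z_{-1}$ of order at most $d-1$. Let $\|\cdot\|_t$ be the root mean square on that slice.

We have $\Pi'\Pi_d=\Pi'$. For $e\in\mathcal G_d$, the function $e-\Pi'e$ does not depend on $z_1$, so $\|e-\Pi'e\|_t\le\|e\|$. Applying $\Pi'$ to (6) gives
$$\|\Pi'e_l\|_t\le\rho\,\|\Pi'e_{l-1}\|_t+\|e_{l-1}\| .$$
Since $e_0=\mu_V$ is bounded,
$$|\theta(e_m)|=|\theta(\Pi'e_m)|=O(m\rho^{m-1}).$$

Let $\hat\beta$ be the consistent estimator already constructed. Estimate $NIE$ by $\hat\beta\hat\theta_D(M)$. Estimate $NDE$ by
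$$\hat\theta_r(Y)-\hat\beta\hat\theta_r(M)=\hat\theta_r(Y-\beta M)-(\hat\beta-\beta)\hat\theta_r(M).$$
Here $\mu_{Y-\beta M}=g_Y\in\mathcal G_r$, and $\hat\theta_r(M)=O_p(1)$ for fixed $m$. Under the respective sample size conditions, both errors are $O(m\rho^{m-1})+o_p(1)$. Again let $m$ grow sufficiently slowly. ∎

### 3.5 Sample size thresholds

**Theorem 2.** *Let $1\le r<D\le J$.*

1. *Over $\mathcal P_1$, each of $\beta$, $NDE$ and $NIE$ is estimable if and only if $n/K^{D/2}\to\infty$.*
2. *Over $\mathcal P_\infty$, each of $\beta$ and $NDE$ is estimable if and only if $n/K^{D/2}\to\infty$ and $n\ge K^{r-o(1)}$.*
3. *Over $\mathcal P_\infty$, $NIE$ is estimable if and only if $n\ge K^{D-o(1)}$.*

*Proof.* Sufficiency follows from Propositions 3 and 4. Proposition 1 shows that $n/K^{D/2}\to\infty$ is always necessary.

If $n\ge K^{d-o(1)}$ fails, then $n\le K^a$ along a subsequence for some $0<a<d$. Apply Theorem 1 for $\beta$, and Proposition 2 for the natural effects. For $NDE$ with $r=1$, Proposition 1 already applies, since $D/2\ge1$. ∎

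**Theorem 3.** *Let $1\le r<D\le J$, $J\ge2r$, $0<b<\infty$ and $n=\lfloor K^a\rfloor$ with $a>0$. Define*
$$\begin{aligned}
a_\beta&=\max\{D/2,\ \min(r,b+1)\},\\
a_{NDE}&=\max\{D/2,\ \min(r,b+2)\},\\
a_{NIE}&=\max\{D/2,\ \min(D,b+2)\}.
\end{aligned}$$
*Over $\mathcal P_{\lfloor K^b\rfloor}$, each parameter is estimable when $a$ exceeds its exponent, and is not estimable when $a$ is smaller than its exponent.*

*Proof.* Above the exponent, $a>D/2$ and $a$ exceeds one of the two terms in the minimum. Proposition 4 applies for the first term, and Proposition 3 for the second.

Below the exponent, either $a<D/2$ or $a$ is smaller than the minimum. The first case is Proposition 1, and it covers $\beta$ and $NDE$ whenever $r=1$. The remaining cases follow from Theorem 1 and Proposition 2. ∎

## 4 Examples

The table gives the exponents for $(\beta,NDE,NIE)$ with $J=13$ treatments. It describes growth in $K$, and does not prescribe a sample size for any fixed number of levels.

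| $(r,D)$ | Independent treatments | $C$ has at most $\sqrt K$ values | $C$ unrestricted |
|---|---|---|---|
| $(1,2)$ | $(1,\ 1,\ 1)$ | $(1,\ 1,\ 2)$ | $(1,\ 1,\ 2)$ |
| $(2,3)$ | $(1.5,\ 1.5,\ 1.5)$ | $(1.5,\ 2,\ 2.5)$ | $(2,\ 2,\ 3)$ |
| $(3,4)$ | $(2,\ 2,\ 2)$ | $(2,\ 2.5,\ 2.5)$ | $(3,\ 3,\ 4)$ |

The first row has additive direct effects and pairwise interactions as instruments, the structure of the second simulation of Li et al. (2020). There, correlation changes only the threshold for the indirect effect. In the second row, it can change all three thresholds, and the three can be different.

## 5 Conclusion

For factorial models satisfying Condition A, we have found the sample sizes at which interaction instruments yield uniformly consistent mediation estimates. Correlation among treatments does not affect identification in these models. It can, however, nearly square the sample size needed for the indirect effect, and it raises the threshold for the mediator effect whenever $r>D/2$.

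Some questions remain. The assumption $J\ge2r$ in Theorem 3 is used only in the lower bound for $\beta$, and we have not determined that exponent in general for fewer treatments. Theorem 3 does not cover equality at the critical exponents. The gap $\delta$ in Theorem 1 is not explicit, and that construction uses an outcome error whose law depends on the treatments, as model (1) permits.
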